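# A/B Testing with Supersets of Neighbors: Minimax Rates under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In many A/B tests the experimenter cannot say who influences whom, but can name a set of candidates for each unit. Suppose that each of $n$ units has at most $d$ true neighbors hidden among at most $m$ known candidates, and responds to their treatments in an arbitrary bounded way. We ask how well one experiment can estimate the global average treatment effect (GATE). Existing guarantees for the mean squared error are either exponential in $d$ or of order $m^2/n$.

We show that, over all designs and estimators, consistent estimation on every candidate network is possible if and only if $dm=o(n)$. The minimax risk is of order $\min\{1,dm/n\}$ whenever $d\ge e^{\sqrt{\log n}}$. For smaller degrees our upper bound has an extra factor, at most logarithmic, which we prove necessary over a wide range of parameters. The upper bound comes from ECHO, a design that exposes a few units to additional copies of its own spillover and extrapolates back to none. It also yields confidence intervals with asymptotically exact coverage.

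## 1 INTRODUCTION

An A/B test is usually run to decide whether to give a treatment to everyone. When units interact, the comparison between the two groups does not answer this question, because each group is partly exposed to the other's treatment. The usual corrections need the interaction network. Often only a coarse outer approximation is available, as in the following cases.

**(A) Fragmented identities:** A person uses a few devices. A service that cannot link them may still know that they lie among the many devices seen at the same addresses.

**(B) Unrecorded contacts:** A person's infection risk depends on a few close contacts. A trial may record only the schools and workplaces from which those contacts are drawn.

Shankar, Sinha, Chandak, Mitra and Fiterau (2024) showed that such *supersets* of the neighborhoods suffice to identify the GATE from one trial. Their estimator, UNITE, uses independent assignments and assumes interactions of order at most $\beta$. Its reported variance bound grows like $(dm)^{\beta+1}/n$, and unrestricted outcomes require $\beta=d$. Alternatively, one can treat every candidate as a neighbor and use the Conflict Graph Design of Kandiros et al. (2024). This gives $m^2/n$, against $d^2/n$ when the true network is known. Neither guarantee says anything once $m$ exceeds $\sqrt n$.

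This leaves the basic question about partial network information open. How much precision is lost by knowing only a superset, and how large may the superset be?

**Contributions.** We answer this question without an outcome model. Let $\mathcal R(n,m,d)$ be the minimax mean squared error over all designs and estimators, on the worst candidate network. For all $2\le d\le m\le n$, with universal constants,

$$
c\,\min\Big\{1,\frac{dm}{n}\Big\}\;\le\;\mathcal R(n,m,d)\;\le\;C\,\min\Big\{1,\frac{dm}{n}\Big(1+\frac{\log_+(n/(dm))}{\log^2 d}\Big)\Big\}. \tag{1}
$$

So $dm=o(n)$ is the exact threshold for consistency. For bounded $d$, any supersets of size $o(n)$ suffice. For $d\ge e^{\sqrt{\log n}}$ the two bounds match, and diluting the network by a factor $m/d$ multiplies the risk by that same factor. For example, $d=n^{0.1}$ and $m=n^{0.8}$ give risk of order $n^{-0.1}$, where the earlier guarantees are vacuous.

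We also prove that the upper bound, including its logarithmic term, is sharp when $d\ge24\log n$ and $m\ge d\log^2n$. Finally, we construct asymptotically exact confidence intervals throughout the regime $dm=o(n)$.

## 2 RELATED WORK

For a known network, graph cluster randomization (Ugander et al., 2013; Ugander and Yin, 2023) and ego clusters (Saint-Jacques et al., 2019) make whole neighborhoods share a treatment. Kandiros et al. (2024) bound the variance by the top eigenvalue of the two-hop graph divided by $n$. Kandiros, Harshaw and Sävje (2026) develop a minimax theory over designs and estimators, and we follow their notion of risk. Karwa and Airoldi (2026) obtain sharp rates on graphs of restricted growth. The estimators in this literature rely on recognizing which units are fully exposed, which a large superset does not allow.

Low-order outcome models give unbiased estimators that do not need full exposure (Cortez-Rodriguez et al., 2023; Eichhorn et al., 2024). The closest work to ours, Shankar et al. (2024), uses such models with supersets. Weinstein and Nevo (2023) give an estimator that is unbiased when one of several proposed networks is correct. With no network information, one can estimate an average of direct effects (Sävje et al., 2021). One can also recover the GATE from baseline measurements or a staggered rollout (Yu et al., 2022; Cortez et al., 2022). We use one measurement per unit.

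Several tools are borrowed. Adding noise and extrapolating to zero noise is the idea behind SIMEX (Cook and Stefanski, 1994) and zero-noise extrapolation (Temme et al., 2017). Cortez et al. (2022) use polynomial extrapolation across the stages of a rollout. Chebyshev polynomials are a standard source of hard instances for extrapolation (e.g., Wu and Yang, 2019). The new ingredients here are a design that contains copies of itself and an exposure inequality for a classical finite geometry (Lemma 4).

## 3 ECHO

This section sets up the problem, describes *ECHO* (**E**xtrapolating **C**ontamination from **H**idden **O**verlaps), and states the results. Proofs are in the appendices. Logarithms are natural, and $c,C$ denote positive universal constants.

### 3.1 Notation and Assumptions

We identify an assignment $z\in\{0,1\}^n$ with its set of treated units. Unit $i$ has a fixed potential outcome function $Y_i(z)$. The GATE is

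$$
\tau=\bar Y(\vec1)-\bar Y(\vec0),\qquad \bar Y(z)=\frac1n\sum_{i=1}^nY_i(z).
$$

A family of sets $(S_i)_{i\le n}$ has *degree at most $k$* if every set has at most $k$ elements and every unit belongs to at most $k$ sets.

**(I) Partial Graph:** The experimenter knows candidate sets $(\mathcal M_i)$ of degree at most $m$, and the number $d$. The true neighborhoods $(\mathcal N_i)$ are unknown and satisfy

$$
i\in\mathcal N_i\subseteq\mathcal M_i,\qquad(\mathcal N_i)\text{ has degree at most }d. \tag{A1}
$$

**(II) Arbitrary Responses:** The only restriction on outcomes is

$$
Y_i(z)\in[-1,1]\text{ depends only on }z\cap\mathcal N_i. \tag{A2}
$$

**(III) One Trial:** A procedure draws an assignment $Z$ and any auxiliary randomness, using only the known quantities. It observes $Y_1(Z),\dots,Y_n(Z)$ and returns $\hat\tau$.

We study

$$
\mathcal R(n,m,d)=\max_{\mathcal M}\ \inf_{\text{procedures}}\ \sup_{\mathcal N,\,Y}\ \mathbb E(\hat\tau-\tau)^2,
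$$

which is nondecreasing in $m$ and $d$. Throughout, $2\le d\le m\le n$ and

$$
L=\log_+\frac n{dm}=\max\Big\{0,\log\frac n{dm}\Big\}.
$$

Our upper bound allows directed networks. Our lower bounds use only undirected ones.

### 3.2 Estimation

The treated mean is easy to estimate. Choose *seeds* at rate $q$ and treat all their candidates. Each seed $i$ reveals $Y_i(\vec1)$, so the variance is at most $1/(qn)$.

The difficulty is the control mean. With $q\approx1/(dm)$, a typical unit has about one treated true neighbor but about $m/d$ treated candidates. Many units remain fully in control, but we cannot tell which.

We therefore give a few units an *additional* dose of contamination, and extrapolate their responses back to dose zero. The added contamination must have the same joint law as the real one on every possible set of true neighbors. It also consists of real treatments, so it becomes part of the contamination that other units experience. This leads to a recursive design.

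**Parameters.** Put $J=\max\{1,\frac18\log d\}$ and take an integer $K\ge J^2+L$. For $\ell=0,\dots,K$, define doses and extrapolation weights

$$
s_\ell=1+\frac{\ell^2}{J^2},\qquad w_\ell=\prod_{\substack{0\le j\le K\\ j\ne\ell}}\frac{s_j}{s_j-s_\ell}.
$$

With $B=\sum_\ell s_\ell^{-1/2}$, define

$$
\lambda=\frac{J^2}{4e^2K},\qquad q=\frac{\lambda}{2dm},\qquad q_\ell=\frac1{2mB\,s_\ell^{3/2}},\qquad v=\frac1{qn}=8e^2\,\frac{dm}n\,\frac K{J^2}.
$$

These choices give

$$
m\sum_\ell q_\ell s_\ell=\tfrac12. \tag{2}
$$

**Design.** For a nonempty set $W\subseteq[n]$ and $t\ge0$, the routine $\mathrm{Draw}(W,t)$ returns a random subset of $W$.

1. For each unit $i$ with $\mathcal M_i\cap W\ne\emptyset$, independently place $\mathrm{Poisson}(tq)$ seeds at $i$ and, for each $\ell$, $\mathrm{Poisson}(tq_\ell)$ *echoes* of level $\ell$.
2. A seed at $i$ contributes the set $\mathcal M_i\cap W$. An echo of level $\ell$ at $i$ contributes the output of an independent call $\mathrm{Draw}(\mathcal M_i\cap W,\,s_\ell-1)$.
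3. Return the union of all contributions.

The treated set is $Z=\mathrm{Draw}([n],1)$. The expected number of recursive calls is at most $n$ (Lemma 6).

**Estimator.** Let $\eta_i$ and $\eta_{i,\ell}$ count the seeds and the level-$\ell$ echoes placed at $i$ in the top-level call. Set

$$
\hat\tau_{\rm ECHO}=\frac1n\sum_{i=1}^nY_i(Z)\Big(\frac{\eta_i}q-\sum_{\ell=0}^Kw_\ell\frac{\eta_{i,\ell}}{q_\ell}\Big).
$$

**Theorem 1.** *Under A1–A2, $|\mathbb E\hat\tau_{\rm ECHO}-\tau|\le e^{-K-1}$ and $\mathbb E(\hat\tau_{\rm ECHO}-\tau)^2\le Cv$. In particular, for $K=\lceil J^2+L\rceil$,*

$$
\mathbb E(\hat\tau_{\rm ECHO}-\tau)^2\le C\,\frac{dm}n\Big(1+\frac L{\log^2d}\Big).
$$

**Remark 1.** The theorem remains true if independent mean-zero noise of variance at most one is added to each outcome. The weight on each unit has mean zero, so the noise adds at most $n^{-1}(1/q+\sum_\ell w_\ell^2/q_\ell)$ to the risk. This is at most $Cv$ by Lemma 1.

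### 3.3 Minimax Optimality

No design and no estimator, biased or nonlinear, can improve on the product $dm$.

**Theorem 2.** *For all $2\le d\le m\le n$, we have $\mathcal R(n,m,d)\ge c\min\{1,dm/n\}$.*

The logarithmic term in Theorem 1 cannot be removed in general.

**Theorem 3.** *If $d\ge24\log n$ and $m\ge d\log^2n$, then*

$$
\mathcal R(n,m,d)\ge c\min\Big\{1,\frac{dm}n\Big(1+\frac L{\log^2d}\Big)\Big\}.
$$

Theorems 1 and 2, with the trivial estimator $\hat\tau=0$, give (1). Since $x\log(1/x)\to0$ as $x\to0$, we obtain the following.

**Corollary 1.** *Along any sequence of parameters, $\mathcal R(n,m,d)\to0$ if and only if $dm/n\to0$. If $\log^2d\ge L$, then $\mathcal R(n,m,d)\asymp\min\{1,dm/n\}$.*

**Remark 2.** The rate $dm/n$ is the geometric mean of $d^2/n$, the rate for a known network, and $m^2/n$, the rate when every candidate may be a neighbor. Sparsity therefore helps even though ECHO never tries to identify a true edge.

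### 3.4 Statistical Inference

Variances in network experiments generally involve products of potential outcomes that are never observed together, so the usual intervals are conservative. Under ECHO with $K/J^2$ large, the seeds account for almost all of the variance, and their contribution can be estimated. Put

$$
\sigma^2=\frac1n\sum_iY_i(\vec1)^2,\qquad\hat\sigma^2=v\sum_i\eta_iY_i(Z)^2.
$$

**Theorem 4.** *Consider a sequence of experiments satisfying A1–A2, with $\liminf\sigma^2>0$, $K/J^2\to\infty$ and $v\to0$. Then*

$$
\frac{\hat\tau_{\rm ECHO}-\tau}{\hat\sigma\sqrt v}\ \xrightarrow{\ d\ }\ N(0,1).
$$

Such a choice of $K$ exists whenever $dm/n\to0$. It increases the bound in Theorem 1 by a factor that may grow arbitrarily slowly. Wald intervals then have asymptotically exact coverage, with no knowledge of the true network beyond $d$.

## 4 CONCLUSION

Supersets of neighbors allow consistent estimation of the GATE from one trial, with no outcome model, exactly when $dm=o(n)$. ECHO attains the minimax risk up to constants when $\log^2d\ge L$, and also under the conditions of Theorem 3.

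In the remaining range, which includes bounded $d$, our bounds differ by a factor of at most $C(1+L)$, and we have not determined the exact order. The lower bounds concern worst-case candidate networks, and particular networks can be easier. The design needs an upper bound on $d$. We have neither optimized its constants nor evaluated it empirically.

## A Useful Lemmas

**Lemma 1.** *(a) We have $\sum_\ell w_\ell=1$ and*

$$
\frac1n\sum_\ell\frac{w_\ell^2}{q_\ell}\le Cv\,\frac{\log^2(eK)}K.
$$

*(b) If $\varphi$ is smooth and $|\varphi^{(K+1)}|\le(2\lambda)^{K+1}$ on $[0,\infty)$, then $|\varphi(0)-\sum_\ell w_\ell\varphi(s_\ell)|\le e^{-K-1}$.*

*Proof.* The $w_\ell$ are the Lagrange weights for evaluation at $0$, so they sum to one. By Euler's product,

$$
\prod_{j\ge1}\Big(1+\frac{J^2}{j^2}\Big)=\frac{\sinh\pi J}{\pi J}\le e^{\pi J}.
$$

This bounds $|w_0|$. For $\ell\ge1$, with both products over $1\le j\le K$, $j\neq\ell$,

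$$
|w_\ell|=\frac{J^2}{\ell^2}\prod_j\Big(1+\frac{J^2}{j^2}\Big)\prod_j\frac{j^2}{|j^2-\ell^2|}.
$$

The first product is at most $e^{\pi J}/(1+J^2/\ell^2)$. The second equals $2(K!)^2/((K-\ell)!(K+\ell)!)\le2$. Thus $|w_\ell|\le2e^{\pi J}/s_\ell$ for all $\ell$, and

$$
\sum_\ell w_\ell^2/q_\ell\le8mB^2e^{2\pi J}.
$$

Now $B\le2J\log(eK)$, and $J^4e^{2\pi J}\le Cd$ because $2\pi<8$. The sum is therefore at most $Cdm\log^2(eK)/J^2$, which proves (a).

For (b), use the Lagrange remainder formula and $s_\ell\le2K^2/J^2$. The error is at most

$$
\frac{(2\lambda)^{K+1}\prod_\ell s_\ell}{(K+1)!}\le\Big(\frac{4e\lambda K}{J^2}\Big)^{K+1}=e^{-K-1}.\qquad\square
$$

The next lemma collects two standard facts. Let $\eta=(\eta_x)$ be finitely many independent Poisson variables with means $\nu_x$. Write $D_xF(\eta)=F(\eta+e_x)-F(\eta)$, where $e_x$ is a coordinate vector.

**Lemma 2.** *For bounded functions $F$ and $u_x$ of $\eta$:*

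*(a) $\operatorname{Var}F\le\sum_x\nu_x\mathbb E(D_xF)^2$.*

*(b) The variable $\Delta=\sum_x\eta_xu_x(\eta-e_x)-\sum_x\nu_xu_x(\eta)$ has mean zero, and*

$$
\mathbb E\Delta^2\le\sum_x\nu_x\mathbb Eu_x^2+\sum_{x,y}\nu_x\nu_y\mathbb E(D_yu_x)^2.
$$

*Proof.* Part (a) is the Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7). For (b), the identity $\mathbb E[\eta_xF(\eta)]=\nu_x\mathbb EF(\eta+e_x)$ gives mean zero. Expanding the square and applying the same identity gives

$$
\mathbb E\Delta^2=\sum_x\nu_x\mathbb Eu_x^2+\sum_{x,y}\nu_x\nu_y\mathbb E[D_yu_x\,D_xu_y].
$$

Apply Cauchy–Schwarz to the last sum. $\square$

**Lemma 3.** *Let $P,Q$ be joint laws of a target $T$ and of data, and suppose their data marginals are within total variation $\epsilon$. If $T=0$ under $P$, then for every estimator $\hat T$ and every $t>0$,*

$$
P(|\hat T-T|\ge t)+Q(|\hat T-T|\ge t)\ge Q(|T|\ge2t)-\epsilon.
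$$

*Proof.* The first term is at least $Q(|\hat T|\ge t)-\epsilon$. The second is at least $Q(|\hat T|<t,\ |T|\ge2t)$. $\square$

The next lemma drives Theorem 2. A *system* consists of a set of rows and a list of columns. Each column is a set of rows, and repetitions are allowed.

**Lemma 4.** *For each $d\ge2$ there are an integer $1\le r\le d-1$ and a system with $G\ge dr/64$ rows, with the following properties.*

*(i) Each row lies in exactly $r$ columns, and each column has at most $r$ rows. The number of rows plus the number of columns is at most $dr$.*

*(ii) For any numbers $t_P\in[0,1]$ attached to the columns,*

$$
\min\Big\{\sum_\alpha\prod_{P\ni\alpha}t_P,\ \ \sum_\alpha\prod_{P\ni\alpha}(1-t_P)\Big\}\le2.
$$

*Proof.* For $d\le12$, take one row and one column. Otherwise let $p$ be the largest prime with $r:=4(p+1)\le d-1$. Bertrand's postulate gives $r\ge d/2$.

Put $G=p^2+p+1$. By Singer (1938), there is a set $S\subset\mathbb Z_G$ of size $p+1$ such that every nonzero residue is the difference of exactly one ordered pair from $S$. The rows are $\mathbb Z_G$. The columns are two copies of each translate of $S$ and two copies of each translate of $-S$. Since $r^2/32\le G\le r^2/16$, the bound on $G$ and property (i) hold.

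Two distinct rows $\alpha,\beta$ lie in exactly one translate $P$ of $S$ and exactly one translate $P'$ of $-S$. Moreover,

$$
P\cap P'=\{\alpha,\beta\}. \tag{3}
$$

Indeed, points of $(g+S)\cap(g'-S)$ correspond to ordered pairs from $S$ with sum $g'-g$. Uniqueness of differences determines such a pair up to order.

Write $U_\alpha=\prod_{P\ni\alpha}t_P$ and $V_\alpha=\prod_{P\ni\alpha}(1-t_P)$. By symmetry, assume that the largest of all these numbers is $U_\alpha=e^{-\kappa}$. If all are zero there is nothing to prove. Then $\sum_{P\ni\alpha}(1-t_P)\le\kappa$.

For a translate $P$, let $y_P$ be the average of $1-t$ over its two copies. The $y_P$ of the translates containing $\alpha$ sum to at most $\kappa/2$. For $\beta\ne\alpha$, the arithmetic–geometric mean inequality gives $\sqrt{V_\beta}\le y_Py_{P'}$, with $P,P'$ as in (3). By (3), different $\beta$ give different pairs $(P,P')$. Hence

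$$
\sum_{\beta\ne\alpha}\sqrt{V_\beta}\le\Big(\sum_{P\ni\alpha}y_P\Big)\Big(\sum_{P'\ni\alpha}y_{P'}\Big)\le\frac{\kappa^2}{16},
$$

where the two sums run over translates of $S$ and of $-S$ respectively. Since $V_\beta\le e^{-\kappa}$, we get $\sum_\beta V_\beta\le1+e^{-\kappa/2}\kappa^2/16\le2$. $\square$

**Lemma 5.** *Let $k,h$ be integers with $4\log d\le k\le h\le d/20$, and put $x=16\log^2d/(kh)$. There is a function $F:\{0,1\}^{h+k+1}\to[-10^k,10^k]$ whose mean $g(\varepsilon)$ under independent $\mathrm{Bernoulli}(\varepsilon)$ inputs satisfies*

$$
g(0)=1,\qquad g(1)=0,\qquad|g|\le1\text{ on }[0,1],\qquad|g'|\le d^{-2}\text{ on }[x,1].
$$

*Proof.* Put $y=k/h$, so that $x\le y\le1$. With $T_k$ the Chebyshev polynomial, define

$$
Q(\varepsilon)=\frac{T_k(1+2(x-\varepsilon)/y)}{T_k(1+2x/y)}=\sum_{j=0}^kc_j\varepsilon^j,\qquad g(\varepsilon)=(1-\varepsilon)^{h+1}Q(\varepsilon).
$$

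Then $g(0)=1$, $g(1)=0$, and $0\le g\le1$ on $[0,x]$. The denominator is at least

$$
\tfrac12\big(1+2\sqrt{x/y}\big)^k\ge\tfrac12e^{k\sqrt{x/y}}=\tfrac12d^4.
$$

For $u\ge0$ we have $|T_k(1-2u)|\le e^{ku}$ and $|T_k'(1-2u)|\le k^2e^{ku}$. For $u\le1$ these follow from the usual bounds on $[-1,1]$. For $u\ge1$ they follow from $|T_k(t)|\le|2t|^k$, $|T_k'(t)|\le k^2|2t|^k$ and $4u-2\le e^u$.

For $\varepsilon\in[x,1]$ take $u=(\varepsilon-x)/y$. Then $(1-\varepsilon)^he^{ku}\le1$, and so

$$
|g|\le2d^{-4},\qquad|g'|\le2d^{-4}(h+1+2kh)\le d^{-2}.
$$

Finally, $g$ is the mean of

$$
F=\sum_{j=0}^kc_j\binom{h+1+j}j^{-1}\mathbb I[\text{exactly $j$ of the first $h+1+j$ inputs equal }1].
$$

Each binomial coefficient is at least $y^{-j}$. All roots of $Q$ are positive, so its coefficients alternate in sign. Hence $|F|\le\sum_j|c_j|y^j=Q(-y)\le T_k(5)\le10^k$. $\square$

## B Proofs for the ECHO Estimator

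Give each top-level seed or echo of $\mathrm{Draw}([n],t)$ a *type* $x$. The type records its unit, whether it is a seed or an echo of a given level, and the set $C_x$ that it contributes. There are finitely many types, and $|C_x|\le m$.

**Lemma 6.** *(a) $\mathrm{Draw}(W,t)$ makes at most $t|W|$ recursive calls in expectation. Its output has the law of $W\cap\mathrm{Draw}([n],t)$.*

*(b) The type counts in $\mathrm{Draw}([n],t)$ are independent Poisson variables with means $t\nu_x$, where $\nu$ does not depend on $t$.*

*(c) For every unit $i$, $\ \sum_{x:\,C_x\cap\mathcal N_i\ne\emptyset}\nu_x\le\lambda$.*

*Proof.* (a) Fix $j\in W$ and consider only calls whose first argument contains $j$. Such a call, with second argument $t'$, has children of this kind at no more than $m$ units. By (2), their expected number is at most $t'/2$, and so is the expected sum of their second arguments. Summing over generations gives at most $t$ recursive calls containing $j$ in expectation. Every call contains some $j\in W$, which proves the first claim.

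For the second claim, intersect every set in the recursion tree of $\mathrm{Draw}([n],t)$ with $W$, and delete the branches whose first argument becomes empty. The result is the recursion tree of $\mathrm{Draw}(W,t)$.

(b) Contributions are drawn independently, with laws that do not involve $t$. The claim is the splitting property of the Poisson distribution.

(c) Let $h_j=\sum_{x:\,j\in C_x}\nu_x$, which is finite. By (a) and (b), an echo of level $\ell$ contributes $j$ with probability at most $(s_\ell-1)h_j$. Only $m$ units can contribute $j$. Thus, by (2),

$$
h_j\le mq+m\sum_\ell q_\ell(s_\ell-1)h_j\le mq+h_j/2.
$$

So $h_j\le2mq=\lambda/d$. Sum over $j\in\mathcal N_i$. $\square$

Fix a unit $i$. On functions $f(S)$ that depend only on $S\cap\mathcal N_i$, with the supremum norm, define

$$
(Af)(S)=\sum_x\nu_x\big(f(S\cup C_x)-f(S)\big).
$$

This operator preserves that space, and $\|A\|\le2\lambda$ by Lemma 6(c). It generates the Markov chain that adds the set $C_x$ at rate $\nu_x$. Since $\mathcal N_i\subseteq\mathcal M_i$, Lemma 6(a,b) gives, for $t\ge0$,

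$$
(e^{tA}f)(S)=\mathbb Ef\big(S\cup\mathrm{Draw}([n],t)\big)=\mathbb Ef\big(S\cup\mathrm{Draw}(\mathcal M_i,t)\big). \tag{4}
$$

In particular, $e^{tA}$ is a contraction. So Lemma 1(b) applies to $\varphi(s)=(e^{sA}f)(S)$ whenever $\|f\|\le1$. This gives the first inequality below, and multiplying by $e^{-A}$ gives the second:

$$
\Big\|\sum_\ell w_\ell e^{s_\ell A}-I\Big\|\le e^{-K-1},\qquad\Big\|\sum_\ell w_\ell e^{(s_\ell-1)A}\Big\|\le e^{2\lambda}(1+e^{-K-1})\le2. \tag{5}
$$

The second inequality is important. The weights $w_\ell$ can be large, but they do not amplify the fluctuations that different units share.

Write $\hat\tau_{\rm ECHO}=\hat\mu_1-\hat\mu_0$ for the seed part and the echo part. A unit with a seed has all its candidates treated. Hence

$$
\hat\mu_1=v\sum_i\eta_iY_i(\vec1),\qquad\mathbb E\hat\mu_1=\bar Y(\vec1),\qquad\operatorname{Var}\hat\mu_1=v\sigma^2\le v. \tag{6}
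$$

Let $\eta$ be the vector of type counts, so that $Z=Z(\eta)$. For an echo type $x$ of level $\ell$ at unit $i$, put

$$
u_x(\eta)=\frac{w_\ell}{q_\ell}\,Y_i\big(Z(\eta)\cup C_x\big).
$$

Put $u_x=0$ for seed types. If $\eta_x\ge1$, then $Z(\eta-e_x)\cup C_x=Z(\eta)$. With $\Delta$ as in Lemma 2, equation (4) therefore gives

$$
n\hat\mu_0=\Delta+\sum_iH_i(Z),\qquad H_i=\sum_\ell w_\ell e^{(s_\ell-1)A}Y_i. \tag{7}
$$

By (4) again, $\mathbb EH_i(Z)=\sum_\ell w_\ell(e^{s_\ell A}Y_i)(\emptyset)$. By (5), this is within $e^{-K-1}$ of $Y_i(\vec0)$. Since $\mathbb E\Delta=0$, the bias bound of Theorem 1 follows.

### B.1 Variance Analysis

Let $x$ be an echo type of level $\ell$ at $i$. Then $|D_yu_x|\le2|w_\ell|/q_\ell$, and $D_yu_x=0$ unless $C_y$ meets $\mathcal N_i$. The means $\nu_x$ of these types sum to $q_\ell$. Lemmas 2(b), 6(c) and 1(a) give

$$
\frac{\mathbb E\Delta^2}{n^2}\le\frac{1+4\lambda}n\sum_\ell\frac{w_\ell^2}{q_\ell}\le Cv\,\frac{\log^2(eK)}K.
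$$

Next, $|H_i|\le2$ by (5), and $H_i(Z)$ depends only on $Z\cap\mathcal N_i$. Let $n_y$ be the number of true neighborhoods that meet $C_y$. By A1, $n_y\le d|C_y|\le dm$. By Lemma 6(c), $\sum_y\nu_yn_y\le n\lambda$. Lemma 2(a) gives

$$
\operatorname{Var}\Big(\frac1n\sum_iH_i(Z)\Big)\le\frac{16}{n^2}\sum_y\nu_yn_y^2\le\frac{16\lambda dm}n=8\lambda^2v.
$$

The squared bias is at most $e^{-K}e^{-L}\le e^{-K}dm/n\le e^{-K}v$. Inserting these three bounds in (7) gives

$$
\mathbb E\big(\hat\mu_0-\bar Y(\vec0)\big)^2\le Cv\Big(\frac{\log^2(eK)}K+\lambda^2\Big). \tag{8}
$$

Equations (6) and (8) bound the risk by $Cv$. For $K=\lceil J^2+L\rceil$ we have $K/J^2\le2+64L/\log^2d$. This proves Theorem 1. $\square$

### B.2 Proof of Theorem 4

Since $K/J^2\to\infty$, we have $K\to\infty$ and $\lambda\to0$. By (8), $\hat\mu_0-\bar Y(\vec0)=o_P(\sqrt v)$.

Put $a_i=Y_i(\vec1)\sqrt v/\sigma$, so that $q\sum_ia_i^2=1$. The logarithm of the characteristic function of $(\hat\mu_1-\bar Y(\vec1))/(\sigma\sqrt v)$ is

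$$
q\sum_i\big(e^{\mathrm i\theta a_i}-1-\mathrm i\theta a_i\big)=-\frac{\theta^2}2+O\Big(\frac{|\theta|^3\sqrt v}\sigma\Big).
$$

So this variable is asymptotically standard normal. Finally, $\hat\sigma^2$ has mean $\sigma^2$ and variance at most $v$. Slutsky's theorem completes the proof. $\square$

## C Proofs of the Lower Bounds

In both proofs we fix a candidate network and place a prior on the true network and the outcomes. The randomness of a procedure is independent of this prior. It therefore suffices to bound the Bayes error from below for every fixed assignment $z$.

The networks are bipartite, apart from self-loops. One side consists of *responders*. The other consists of *sources*, whose outcomes are identically zero. Unused units are isolated and also have outcome zero.

### C.1 Proof of Theorem 2

**Reductions.** Take no interference, with all $Y_i(\vec0)$ and $Y_i(\vec1)$ independent uniform signs. The posterior variance of $\tau$ is then $1/n$. So $\mathcal R\ge1/n$, which settles the cases of bounded $n$ or bounded $dm$.

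If $dm>n\ge4$, replace $d$ by $d'=\min\{d,\lfloor\sqrt n\rfloor\}$ and $m$ by $m'=\min\{m,\lfloor n/d'\rfloor\}$. Then $2\le d'\le m'$ and $n/4\le d'm'\le n$. By monotonicity we may therefore assume $256^2\le dm\le n$.

**One component.** Take the system of Lemma 4 and put $b=\lfloor(m-1)/r\rfloor\ge m/(4r)$. Replace each row by a block of $b$ responders, and each column by a block of $b$ sources. When row $\alpha$ lies in column $P$, join the two blocks completely in the candidate network. In the true network, join them by an independent uniform perfect matching.

The two networks have degrees at most $rb+1\le m$ and $r+1\le d$. The component has at most $dm$ units, of which $Gb\ge dm/256\ge256$ are responders.

**The prior.** For each row $\alpha$, draw $\xi_\alpha$ uniformly from $[0,1]$, and give its responders independent $\mathrm{Bernoulli}(\xi_\alpha)$ baselines. Independently mark each responder as *sensitive* with probability $1/16$. Choose a hypothesis $\theta\in\{*,0,1\}$ uniformly.

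- Under $*$, every responder always outputs its baseline.
- Under $\theta\in\{0,1\}$, a sensitive responder outputs $\theta$ when all its $r$ true sources have treatment $\theta$. In every other case, responders output their baselines.

Let $T=\sum_i(Y_i(\vec1)-Y_i(\vec0))$, summed over the component. Under $*$, $T=0$. Under $\theta\in\{0,1\}$, $T$ counts the sensitive responders with baseline $1-\theta$.

By symmetry, at least $Gb/2$ baselines equal $1-\theta$ with probability at least $1/2$. Given such baselines, $T$ is binomial with mean at least $Gb/32\ge8$. Chebyshev's inequality then gives

$$
\Pr\nolimits_\theta(T\ge Gb/64)\ge\tfrac14. \tag{9}
$$

**Indistinguishability.** Fix $z$, and let $t_P$ be the treated fraction of source block $P$. By Lemma 4(ii) and symmetry, we may assume $\sum_\alpha\prod_{P\ni\alpha}t_P\le2$. We compare $*$ with $\theta=1$.

Let $X_\alpha$ count the sensitive responders in block $\alpha$ whose true sources are all treated. The matchings are independent, so

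$$
\mathbb EX_\alpha=\frac b{16}\prod_{P\ni\alpha}t_P.
$$

Under either hypothesis, outcomes are independent across responder blocks and exchangeable within a block. So the number of ones in each block is a sufficient statistic. Under $*$, this number is uniform on $\{0,\dots,b\}$. Under $\theta=1$, given $X_\alpha$, it is uniform on $\{X_\alpha,\dots,b\}$. The total variation distance between the two data laws is therefore at most

$$
\sum_\alpha\frac{\mathbb EX_\alpha}{b+1}\le\frac18.
$$

By (9) and Lemma 3, the expected posterior variance of $T$ is at least $c(Gb)^2\ge c'(dm)^2$, for every $z$.

**Many components.** Take $\lfloor n/(dm)\rfloor$ disjoint components with independent priors. Given $z$ and the outcomes, the components remain independent, so their posterior variances add. The Bayes risk for $\tau$ is at least

$$
\frac1{n^2}\Big\lfloor\frac n{dm}\Big\rfloor c'(dm)^2\ge\frac{c'}2\,\frac{dm}n.\qquad\square
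$$

### C.2 Proof of Theorem 3

By Theorem 2 we may assume $L\ge C_1\log^2d$, where $C_1$ is a large constant chosen last. Then $dm\le n$, and $n$, $d$ and $m$ are as large as we need. Put

$$
N=\lfloor n/2\rfloor,\qquad m_0=\lfloor m/4\rfloor,\qquad k=\lfloor L/10\rfloor,\qquad h=\lfloor d/20\rfloor,
$$

$$
x=\frac{16\log^2d}{kh},\qquad a=\Big\lceil\frac{20xN}{m_0}\Big\rceil.
$$

Since $L\le\log n\le d/24$, Lemma 5 applies. The assumptions also give

$$
d^{-2}\le x\le\frac1h,\qquad xm_0\ge10\log n,\qquad am_0\le\frac N4,\qquad\frac{e^L}k\le a\asymp\frac{xn}m. \tag{10}
$$

**The candidate network.** Take $N$ responders and $N$ sources. Give each responder a list of $m_0$ independent uniform sources, and join it to them. Let $\Pi_{ij}$ be the fraction of list $i$ equal to $j$. With positive probability the following three properties hold together, and we fix such lists.

(a) Each source occurs at most $2m_0$ times in total. In particular, the candidate degree is at most $m$.

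(b) $\|\Pi-\mathbf 1\mathbf 1^\top/N\|_{\rm op}^2\le C\log n/m$.

(c) For any two disjoint sets of $a$ responders, more than $2axm_0$ sources occur in the lists of both sets.

Property (a) fails with probability at most $Ne^{-m_0/3}$, by Chernoff's bound.

For (b), we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that independent centered $N\times N$ matrices $X_s$ with $\|X_s\|\le\rho$, $\|\sum\mathbb EX_sX_s^\top\|\le\omega$ and $\|\sum\mathbb EX_s^\top X_s\|\le\omega$ satisfy

$$
\Pr\Big(\Big\|\sum X_s\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{\omega+\rho t/3}\Big).
$$

Each list entry contributes a summand $e_i(e_j-\mathbf 1/N)^\top/m_0$, and we may take $\rho=\omega=1/m_0$.

For (c), fix the two sets and reveal their list entries one at a time. Each entry of the first set is a new source with probability at least $3/4$. So the first set covers at least $am_0/2$ sources, except with probability $e^{-am_0/8}$. Until $am_0/4$ of these have been hit, each entry of the second set hits a new one with probability at least $am_0/(4N)$. Put

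$$
\mu=\frac{(am_0)^2}{4N},\qquad\text{so that}\qquad5axm_0\le\mu\le\frac{am_0}{16}.
$$

By Chernoff's bound, the two sets share at least $\mu/2>2axm_0$ sources, except with total probability $2e^{-\mu/8}$. Since $xm_0\ge10\log n$, a union bound over at most $N^{2a}$ pairs of sets succeeds.

**One extreme is rarely approached.** Fix an assignment $z$ of the sources, and put $\varepsilon_i=(\Pi z)_i$. Suppose that $a$ responders have $\varepsilon_i\le x$ and $a$ responders have $\varepsilon_i\ge1-x$. Among their common sources, at most $axm_0$ are treated and at most $axm_0$ are untreated. This contradicts (c). Hence

$$
\min\big\{\#\{i:\varepsilon_i\le x\},\ \#\{i:\varepsilon_i\ge1-x\}\big\}<a. \tag{11}
$$

**The prior.** Each responder picks $h+k+1\le d/8$ entries of its list, independently and uniformly. These are its true sources. By (a), each source is picked at most $d/4$ times in expectation. By Chernoff's bound, A1 fails with probability at most $Ne^{-d/12}\le1/n$.

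Take $F$ and $g$ from Lemma 5. Put $\delta=\sqrt{c_0/a}$, for a small constant $c_0$. By (10),

$$
\delta^2\,100^k\le c_0\,k\,e^{-L}100^{L/10}\le c_0,
$$

so $|\delta F|\le1/4$. Draw a common intercept $\zeta$ uniformly from $[-\frac14,\frac14]$, and independent thresholds $U_i$ uniformly from $[-1,1]$. Responder $i$ has outcome

$$
Y_i(z)=\operatorname{sign}\big(\zeta+f_i(z)-U_i\big).
$$

There are three equally likely hypotheses. Under the null, $f_i=0$. Under the two alternatives, $f_i$ is $\delta F$ evaluated at the picked coordinates of $z$, or of $\vec1-z$, respectively.

Under the null, $\tau=0$. Under either alternative, given $\zeta$, the $N$ individual effects are independent and bounded by $2$, with a common mean of absolute value $\delta$. Since $N\delta^2\asymp c_0m/x$ is large, Chebyshev's inequality gives $|\tau|\ge\delta/5$ with probability at least $3/4$.

**Indistinguishability.** Fix $z$. By (11) and symmetry, assume that fewer than $a$ responders have $\varepsilon_i\le x$, and consider the first alternative. Given $\zeta$, the outcomes are independent signs with means $\zeta+\delta g(\varepsilon_i)$.

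Let $\bar\varepsilon$ be the treated fraction of sources, and put $\gamma=g(\max\{\bar\varepsilon,x\})$. By Lemma 5 and (b),

$$
\sum_i\big(g(\varepsilon_i)-\gamma\big)^2\le4a+d^{-4}\sum_i(\varepsilon_i-\bar\varepsilon)^2\le4a+\frac{Cn\log n}{md^4}\le Ca.
$$

The last step uses $\log n/d^4\le d^{-2}\le x$.

Two signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. So the alternative with intercept $\zeta$ has divergence at most $Cc_0$ from the null with intercept $\zeta+\delta\gamma$. Shifting the uniform intercept by $\delta\gamma$ changes its law by at most $2\delta$ in total variation. By Pinsker's inequality, the two data laws are within total variation $1/4$ when $c_0$ is small.

**Conclusion.** By Lemma 3, under the full prior and for every $z$, any estimator has $|\hat\tau-\tau|\ge\delta/10$ with probability at least $1/6$. After discarding the event that A1 fails, the probability is still at least $1/12$. Therefore

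$$
\mathcal R(n,m,d)\ge c\,\delta^2\asymp\frac m{xn}\asymp\frac{dm}n\cdot\frac L{\log^2d}.
$$

Together with Theorem 2, this proves Theorem 3. $\square$
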